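# On the limits of constructing logic programs from a given specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabent's method builds a normal logic program clause by clause from an approximate specification, which says which atoms must succeed and which must fail. We ask when the method can succeed on a specification as given, without new predicates. We consider specifications that constrain only atoms over the numerals $0,s(0),\ldots$ and are definable in Presburger arithmetic.

If such a specification decides every numeral atom, then the method always succeeds, under Kunen semantics and under the well-founded semantics, and a terminating program can be computed. This is false without negation. If numeral atoms may be left undecided, then success of the method is $\Sigma^0_3$-complete (under Kunen semantics we require termination on ground atoms), and the size of the program has no computable bound. This holds although a correct terminating program in the same predicates can always be computed.

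Outside arithmetic, exactness is not enough. Over an alphabet with infinitely many constants, the method cannot find the middle element of a list without an auxiliary predicate.

**Keywords:** program synthesis, approximate specifications, negation, auxiliary predicates, Presburger arithmetic

---

This paper determines how far the construction method of Drabent (2025) can be made systematic for arithmetic specifications. The method asks for clauses that satisfy certain conditions with respect to a specification. The conditions guarantee correctness and semi-completeness, but it is not said when such clauses exist. In some of Drabent's examples they are found at once. In others the specification is first extended by a new predicate, and this step is left to the programmer.

For specifications definable in Presburger arithmetic, the answer depends on two features of the method: negation and approximation. The table shows whether suitable clauses exist.

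| specification | normal programs | positive programs |
|---|---|---|
| exact on numerals | always, and computably (Theorem 6) | not always (Proposition 9) |
| approximate | $\Sigma^0_3$-complete (Theorem 16) | $\Sigma^0_3$-complete (Theorem 16) |

So leaving atoms unspecified turns a problem whose answer is always "yes" into one that is as hard as its definition permits.

We first recall the method and introduce some basic notions. Then we deal with exact specifications, and finally with approximate ones. The proofs of the lemmas and propositions are in the supplementary material. Familiarity with logic programming and SLDNF-resolution is assumed.

## 1 Constructing programs for a given specification

We follow Drabent (2025, Sections 3, 5, 7). Programs are finite and normal. Those without negation are called *positive*.

**Specifications.** A specification concerns a finite set of predicate symbols, with Herbrand base $\mathcal{HB}$. It is a pair $(\mathit{Snf},\mathit{St})$ with $\mathit{Snf}\subseteq \mathit{St}\subseteq\mathcal{HB}$. We write $F=\mathcal{HB}\setminus \mathit{St}$. The atoms of $\mathit{Snf}$ must succeed, those of $F$ must fail, and the others are *irrelevant*.

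A ground literal is *required* if it is an atom of $\mathit{Snf}$ or the negation of an atom of $F$. It is *forbidden* if it is an atom of $F$ or the negation of an atom of $\mathit{Snf}$. A ground instance of a clause *covers* its head if all its body literals are required.

**The method.** Consider the following conditions on a program $P$.

- **(A)** Each atom of $\mathit{Snf}$ is covered by a ground instance of a clause of $P$.
- **(A⁺)** There is a level mapping from $\mathit{Snf}$ to a well-ordered set such that each atom of $\mathit{Snf}$ is covered by such an instance whose positive body atoms have lower levels.
- **(B)** Each ground instance of a clause of $P$ with its head in $F$ has a forbidden body literal.

Condition (B) is a rewording of Drabent's $\mathit{St}\cup \mathit{Snf}'\models P'$. Under Kunen semantics the method asks for (A) and (B). Under the well-founded semantics it asks for (A⁺) and (B), conditions due to Ferrand and Deransart (1993). In both cases it also asks that the queries of interest do not diverge. This cannot be omitted under Kunen semantics, as the clauses $p(\vec X)\gets p(\vec X)$ satisfy (A) and (B) for every specification.

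Conditions (A) and (B) imply correctness (Drabent 2025, Theorem 8). In particular, if an atom is a computed answer then none of its ground instances is in $F$, and no atom of $\mathit{Snf}$ finitely fails.

**Definition 1.** A program is **terminating** if, for every ground atom, the whole SLDNF search space under the Prolog selection rule is finite and only ground negative literals are selected in it.

Let $P$ use only the predicate symbols of a specification. Then $P$ is a **strong witness** if it satisfies (A) and (B) and is terminating. It is a **weak witness** if it satisfies (A⁺) and (B). The specification is **strongly** (**weakly**) **constructible** if it has a strong (weak) witness.

**Lemma 2.** *If $P$ satisfies (A) and (B), and each atom of $\mathit{Snf}$ has a finite, non-floundering main SLDNF-tree, then $P$ satisfies (A⁺). In particular, strong witnesses are weak witnesses.*

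So a strong witness is a successful outcome of the method under both semantics. Conversely, any successful outcome is a weak witness, provided the queries of interest include the atoms that must succeed. We prove existence results for strong witnesses and impossibility results for weak ones.

**Earlier work.** For positive programs, a correct program satisfies (B) once the specification is suitably strengthened (see Drabent and Miłkowska 2005, Section 3.1). There the program is fixed and the specification varies; here it is the other way round.

The need for new predicates has been studied in inductive logic programming. Stahl (1993, 1995) shows that it is undecidable when the target is an arbitrary recursively enumerable theory. Our targets come from a decidable theory, and the undecidability is caused by irrelevant atoms alone. We are not aware of earlier lower bounds for the existence of clauses satisfying the conditions above.

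## 2 Preliminaries

**Numerals.** We fix a decidable alphabet of function symbols containing $0$ and $s$. It may contain other symbols. We write $n$ for the numeral $s^n(0)$, and $t+k$ for $s^k(t)$. A *numeral atom* is one whose arguments are all numerals.

**Definition 3.** A specification is a **Presburger specification** if $\mathit{Snf}$ and $F$ consist of numeral atoms and are given, for each predicate symbol, by formulae of Presburger arithmetic. It is **exact** if each numeral atom is in $\mathit{Snf}\cup F$.

Thus atoms with a non-numeral argument are always irrelevant, as in Drabent's specification of odd numbers (2025, Example 15).

We use two facts due to Presburger (1929). His arithmetic is decidable. Each of its formulae is equivalent to a Boolean combination of linear inequalities and congruences. It follows that (A) and (B) are decidable for a given program and a Presburger specification. (After distinguishing which variables are bound to numerals, they become Presburger sentences.)

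For a Presburger specification, a covering instance of an atom of $\mathit{Snf}$ contains only numeral atoms. Hence each argument in the underlying clause has the form $k$ or $Z+k$, and each variable $Z$ is bound to a numeral. By a *depth bound* of $P$ we mean a number $K\ge1$ such that $k\le K$ for all arguments of these forms in $P$.

**Unfounded sets.** We adapt a notion of Van Gelder et al. (1991). Given a program $P$, a set $U\subseteq \mathit{Snf}$ is *unfounded* if every covering instance of every atom of $U$ has a positive body atom in $U$. Let $D_0=\emptyset$. Let $D_{k+1}$ consist of the atoms of $\mathit{Snf}$ covered by an instance whose positive body atoms are in $D_k$.

**Lemma 4.** *The following are equivalent: (i) condition (A⁺); (ii) $\mathit{Snf}=\bigcup_k D_k$; (iii) no non-empty set is unfounded.*

All our impossibility proofs follow one pattern. We take a covering instance of an atom of a set $U$, and change the values of its variables so that the head moves into $F$. By (B), some body literal becomes forbidden. We show that this literal was an atom of $U$.

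## 3 Construction of programs, exact specifications

### 3.1 Presburger specifications

We show that membership of a point in a Presburger set is determined by a bounded number of smaller points. For $x\in\mathbb N^d$ and a fixed $K$, let $\bar x$ be the vector with coordinates $\min(x_i,K)$. Vectors are compared coordinatewise.

**Lemma 5.** *Let $S\subseteq\mathbb N^d$ be Presburger definable, with characteristic function $\chi$. There is a $K$ such that for all $x,y\in\mathbb N^d$ the following holds. If $\bar x=\bar y$, and $\chi(x-z)=\chi(y-z)$ for all $z\in\mathbb N^d$ with $0\ne z\le\bar x$, then $\chi(x)=\chi(y)$.*

The proof starts from the local periodicity of Presburger sets, which is the easy half of a criterion of Muchnik (2003); see also Durand and Rigo (2013). The additional point is that the periods valid at $x$ and at $y$ can be combined, so a clause need not know which of them applies.

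**Theorem 6 (Exact specifications).** *Every exact Presburger specification is strongly constructible, and a strong witness can be computed from it.*

*Proof.* We treat each predicate $p$ separately. Let $S=\{x\mid p(x)\in \mathit{Snf}\}$. For a fixed $K$, the claim of Lemma 5 is a Presburger sentence, so a suitable $K$ can be found by search.

For $x\in S$, let $t_i$ be the numeral $x_i$ if $x_i<K$, and the term $X_i+K$ otherwise. For $z\le\bar x$, let $t-z$ be the tuple obtained by removing $z_i$ occurrences of $s$ from each $t_i$. The clause $C_x$ has head $p(t)$. For each $z$ with $0\neq z\le\bar x$, its body contains the literal
$$p(t-z)\ \text{ if } x-z\in S,\qquad\qquad \neg p(t-z)\ \text{ otherwise.}$$
There are finitely many candidates for such clauses, and it is decidable which of them are of the form $C_x$. Let $P$ consist of these.

An instance of $C_x$ covers $p(x)$, so (A) holds. For (B), take a ground instance of $C_x$ whose head $p(y)$ is in $F$. Then $\bar y=\bar x$, and all its atoms are numeral atoms. If no body literal were forbidden then, by exactness, $\chi(y-z)=\chi(x-z)$ for all the $z$ above. Lemma 5 would give $y\in S$, a contradiction.

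Finally, each variable of a clause occurs in its head, and in each ground instance the body atoms are smaller than the head. So $P$ is terminating. ∎

**Example 7.** For the odd numbers, the least suitable $K$ is 1. The construction yields the single clause $o(s(X))\gets\neg o(X)$. This is the program that Drabent obtains by hand.

**Corollary 8.** *From any Presburger specification one can compute a terminating program, in the same predicates, for which each atom of $\mathit{Snf}$ succeeds and each atom of $F$ finitely fails.*

*Proof.* Apply Theorem 6 to the exact specification with the same $\mathit{Snf}$. The resulting program is correct for it and terminating. ∎

The program of Corollary 8 need not satisfy (B) for the original specification. It can always be made to fit the method by an extension. Rename each $p$ to a new, exactly specified predicate $p^*$, and add the clause $p(\vec X)\gets p^*(\vec X)$. Constructibility asks whether such an extension can be avoided.

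### 3.2 Positive programs, and lists

Theorem 6 fails if we give up negation.

**Proposition 9.** *The exact Presburger specification with $\mathit{Snf}=\{\,p(a,b)\mid b=2a\text{ or }b\ge3a\,\}$ has no positive weak witness.*

It also does not extend to simple relations on lists. Drabent (2025, Example 3) considers
$$S_{mid}=\{\,mid(e_i,[e_1,\ldots,e_{2i-1}])\in\mathcal{HB}\mid i>0\,\},$$
and introduces an auxiliary predicate in order to construct a program. This step is unavoidable, even with negation.

**Proposition 10.** *If the alphabet has infinitely many constants, then the specification $(S_{mid},S_{mid})$, with the single predicate $mid$, is not weakly constructible.*

## 4 Construction of programs, approximate specifications

We begin with a small specification on which the method fails.

**Example 11.** Let $\mathit{Snf}=\{p(n,2n)\mid n\in\mathbb N\}$ and $F=\{p(n,4n+1)\mid n\in\mathbb N\}$. The program
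$$p(0,0).\qquad p(X+1,Y+2)\gets p(X,Y).$$
meets this specification. It violates (B), because of the instance $p(1,5)\gets p(0,3)$. We show that no other program is a weak witness either.

Let $P$ satisfy (B), let $K$ be its depth bound, and let $n>K$. In a clause covering $p(n,2n)$, the second argument of the head contains a variable $Y$ that is absent from the first. Increase the value of $Y$ by $\ell=2n+1$. The head moves into $F$.

For a body atom $p(a,b)$, the quantity $b-2a$ changes by $0$, $\ell$, $-\ell$ or $-2\ell$. This quantity is $0$ on $\mathit{Snf}$, and is the odd number $2a+1$ on $F$. So an atom can move from $F$ to $\mathit{Snf}$ only if it is $p(n,4n+1)$ and both its arguments contain $Y$. This is impossible, as $3n+1>K$. An atom can move from $\mathit{Snf}$ to $F$ only if it is $p(n,2n)$. Hence $\{p(n,2n)\}$ is unfounded.

In the example, each atom of $F$ is an atom of $\mathit{Snf}$ with an error added, and the error identifies that atom. We now let the errors identify configurations of a machine. This forces any witness to follow the computations of the machine.

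### 4.1 Counter machines

A *machine* has states $0,\ldots,m-1$, has $r\ge1$ counters, and has a read-only parameter. A *configuration* is a triple $\gamma=(q,n,c)$ of a state, a parameter $n\in\mathbb N$, and counter values $c\in\mathbb N^r$.

Each state $q$ has a vector $a_q\in\{0,1\}^r$, which marks the counters to which $n$ is added on entering $q$. For each state $q$ and each *zero pattern* (the set of counters equal to 0), the machine either halts or specifies a pair $(q',\delta)$. Here $\delta\in\{-1,0,1\}^r$ does not decrement a zero counter. In the latter case the *successor* of $\gamma$ is
$$\gamma^+=(q',\,n,\,c+\delta+n\,a_{q'}).$$

A number $n$ is *mortal* if the machine eventually halts from every configuration with parameter $n$. Let $W_e$ be the $e$-th recursively enumerable set.

**Lemma 12.** *From $e$ one can compute a machine whose set of mortal numbers is $W_e$.*

The proof uses a clock to make the starting configuration unimportant. This is a standard device in results on halting from all configurations; cf. Kurtz and Simon (2007).

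### 4.2 The specification of a machine

Fix a machine $M$, and let $R=r+1$. The *label* of $\gamma=(q,n,c)$ is the vector $\lambda(\gamma)\in\mathbb N^R$ given by
$$\lambda_j(\gamma)=3^R\,w_j+3^{j-1},\qquad\text{where }(w_1,\ldots,w_R)=(mn+q,\ c_1,\ldots,c_r).$$
Distinct configurations have distinct labels. Let $\hat\lambda(\gamma)=(0,\lambda_1(\gamma),\ldots,\lambda_R(\gamma))$, and let $\mathbf 1=(1,\ldots,1)\in\mathbb N^{R+1}$.

We use a binary predicate $le$, and for each state $q$ a predicate $p_q$ of arity $d=2(R+1)+r$. We describe $p_q$-atoms by the *gaps* between consecutive arguments. For $g\in\mathbb N^d$ we write
$$p_q\langle g\rangle\ =\ p_q(g_1,\ g_1+g_2,\ \ldots,\ g_1+\cdots+g_d).$$
A gap vector is split as $(\mathbf u,\mathbf v,c)$. The *blocks* $\mathbf u$ and $\mathbf v$ have entries indexed $0,\ldots,R$, and $c\in\mathbb N^r$.

A *point* is a tuple $(q,u,v,c)$, where $q$ is a state, $u,v\in\mathbb N$ and $c\in\mathbb N^r$. Its *target* is the configuration $(q,\,u+v,\,c+u\,a_q)$.

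**Definition 13.** In the specification $spec_M$, the atom $le(a,b)$ is in $\mathit{Snf}$ if $a\le b$, and in $F$ if $a>b$. Each point $(q,u,v,c)$, with target $\gamma$, contributes

- to $\mathit{Snf}$, the *atom of the point* $p_q\langle u\mathbf 1,\ v\mathbf 1,\ c\rangle$;
- to $F$, the *type 1* atom $p_q\langle u\mathbf 1+\hat\lambda(\gamma),\ v\mathbf 1,\ c\rangle$;
- to $F$, if $\gamma$ has a successor, the *type 2* atom $p_q\langle u\mathbf 1,\ v\mathbf 1+\hat\lambda(\gamma^+),\ c\rangle$.

All other atoms are irrelevant.

Labels are positive, so $\mathit{Snf}$ and $F$ are disjoint. For a fixed state and a fixed zero pattern of the target, all the maps involved are affine. So $spec_M$ is a Presburger specification, computable from $M$.

Informally, the parameter is split as $u+v$, and each part is stored in $R+1$ copies. A program may move the parameter from the first block to the second, one unit at a time. When the first block is empty, it may perform one step of $M$. An atom of $F$ has corrupted copies. These moves keep it in $F$, and the corruption eventually prevents the first block from becoming empty.

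### 4.3 The lower bound

The main theorem rests on two lemmas.

**Lemma 14.** *If all but finitely many numbers are mortal, then $spec_M$ has a positive strong witness.*

**Lemma 15.** *If infinitely many numbers are not mortal, then $spec_M$ has no weak witness.*

Note that Lemma 15 concerns all normal programs. Their clauses may contain negation, repeated variables, and variables that do not occur in the head.

**Theorem 16 (Approximate specifications).** *For Presburger specifications, weak constructibility and strong constructibility are both $\Sigma^0_3$-complete. The same holds if witnesses have to be positive programs.*

*Proof.* For a given program, (B) is decidable. Condition (A⁺) is $\Pi^0_2$, by Lemma 4(ii). Termination is $\Pi^0_2$ too. Quantifying over programs puts all four problems in $\Sigma^0_3$.

The set of those $e$ for which $W_e$ is cofinite is $\Sigma^0_3$-complete (Soare 1987, Chapter IV). Given $e$, compute $M$ by Lemma 12. If $W_e$ is cofinite, then $spec_M$ has a positive strong witness by Lemma 14. Otherwise it has no weak witness by Lemma 15. By Lemma 2, this is a reduction to each of the four problems. ∎

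The reduction also shows $\Sigma^0_3$-hardness of every notion of success lying between these two extremes. So the hardness does not depend on the variant of SLDNF-resolution or on the selection rule.

**Corollary 17.** *No computable function bounds the length of the shortest weak witness of a strongly constructible Presburger specification in terms of the length of the specification.*

*Proof.* Given such a bound, $W_e$ would be cofinite iff one of finitely many programs, computable from $e$, is a weak witness for $spec_M$. This is a $\Pi^0_2$ condition, a contradiction. ∎

In contrast, the programs of Corollary 8 meet the same specifications, use the same predicates, and are of computably bounded length.

## 5 Conclusions

For exact Presburger specifications, Drabent's method can be completely automated, including the part concerning termination. No auxiliary predicates are needed, but negation is.

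For approximate Presburger specifications there is no such algorithm. Neither the specifications on which the method succeeds, nor those on which it fails, can be recursively enumerated. The reason is that an irrelevant atom cannot be used to cover another atom, and yet (B) must allow for both of its truth values. So weakening a specification, which can only enlarge the set of correct programs, may leave the method with none. An algorithm that always produces a program by this method must sometimes tighten or extend its specification.

One case remains open. We do not know whether it is decidable if an exact Presburger specification has a positive witness.

## Supplementary material

This appendix contains the proofs omitted above. We begin with Lemma 4, as the other proofs use it.

### Proof of Lemma 4

Under (i), an unfounded set has no element of minimal level, which gives (iii). The sets $D_k$ increase and clause bodies are finite, so $\mathit{Snf}\setminus\bigcup_kD_k$ is unfounded. Hence (iii) implies (ii). Under (ii), the least $k$ with $A\in D_k$ serves as the level of $A$, which gives (i). ∎

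### Proof of Lemma 2

Suppose that $U$ is a non-empty unfounded set. Call a query *live* if it has a ground instance in which all literals are required and at least one is an atom of $U$. A live query is non-empty. Consider a live node of a main tree, together with such an instance.

Assume that a positive literal is selected. Its instance is in $\mathit{Snf}$, so by (A) it is covered by an instance of some clause. The resolvent with that clause is a child of the node. It has as an instance the ground query in which the selected atom is replaced by the covering body. As $U$ is unfounded, the child is live.

Assume that $\neg B$ is selected. Then $B$ has an instance in $F$. By correctness, $B$ does not succeed with a most general answer, so the node is not a failed leaf. Hence it flounders, or it has a child obtained by deleting $\neg B$. That child is live.

Thus each main tree for an atom of $U$ is infinite or flounders, contrary to the assumption. By Lemma 4, (A⁺) holds. ∎

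### Proof of Lemma 5

We may assume $d\ge1$. Define $S$ by a Boolean combination of congruences modulo some $\mu$ and of inequalities $\ell_j(x)\ge b_j$, for $j\in I$. The $\ell_j$ are homogeneous linear forms with integer coefficients. We include all the inequalities $x_i\ge0$ among them.

For $J\subseteq I$, let
$$C_J=\{\,v\in\mathbb R_{\ge0}^d\mid \ell_j(v)=0\text{ for all }j\in J\,\}.$$
This cone is rational. So whenever $C_J\neq\{0\}$, we can choose a non-zero $v_J\in C_J\cap(\mu\mathbb N)^d$. Choose an integer
$$\beta>\max_j|b_j|+2\max_{j,J}|\ell_j(v_J)|,$$
and let $J(x)=\{\,j\mid |\ell_j(x)|\le\beta\,\}$.

Call $x$ *exceptional* if $C_{J(x)}=\{0\}$. If $C_J=\{0\}$ then, by compactness, there is an $\varepsilon>0$ with $\max_{j\in J}|\ell_j(x)|\ge\varepsilon\|x\|$ for all $x\geq 0$. So there are finitely many exceptional points. Let $K$ exceed $\beta$ and all their coordinates.

Let $x,y$ satisfy the hypothesis of the lemma. If either is exceptional, then $x=y$. Otherwise let $v=v_{J(x)}$ and $w=v_{J(y)}$.

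We first show $v+w\le\bar x$. If $x_i\le\beta$, then $y_i=x_i$, and so $v_i=w_i=0$. If $x_i>\beta$, then $\bar x_i>\beta>v_i+w_i$.

Next we show
$$\chi(x)=\chi(x-v)\qquad\text{and}\qquad\chi(x-w)=\chi(x-w-v).$$
Subtracting $v$ changes no congruence, and no $\ell_j$ with $j\in J(x)$. For $j\notin J(x)$, the values of $\ell_j$ at all four points have the same sign and exceed $|b_j|$ in absolute value. So no inequality changes its truth value. Symmetrically,
$$\chi(y)=\chi(y-w)\qquad\text{and}\qquad\chi(y-v)=\chi(y-v-w).$$

Using these equalities alternately with the hypothesis, we obtain
$$\chi(x)=\chi(x-v)=\chi(y-v)=\chi(y-v-w)=\chi(x-v-w)=\chi(x-w)=\chi(y-w)=\chi(y).\qquad∎$$

### Proof of Proposition 9

Let a positive program $P$ with depth bound $K$ satisfy (B). We show that $U=\{p(n,2n)\mid n\ge10K\}$ is unfounded. Suppose that $p(n,2n)\in U$ has a covering instance with no body atom $p(a,2a)$ such that $a\ge n$.

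The head of the clause is $p(X+i,Y+j)$. Let $x,y$ be the values of $X,Y$. Call a variable *large* if its value $z$ is at least $2K$, and define its *rank* as $\lfloor\log_{3/2}(z/x)\rfloor$. As $n\ge10K$, both $X$ and $Y$ are large and $3/2\le y/x<9/4$. So their ranks are 0 and 1.

Each body atom $p(a,b)$ has $b\ge2a$. So if its first argument contains a large variable, with value $z$, then its second argument contains a variable with value at least $2z-K\ge 3z/2$. This variable is large and has a higher rank.

Choose integers $h_\rho$, for $\rho$ in an interval containing all the ranks, such that

- each $h_\rho$ is at least three times the greatest numeral in the instance,
- $h_1=3h_0+n-1$, and
- $h_{\rho+1}=4h_\rho$ for $\rho\ne0$.

Add $h_\rho$ to the value of each large variable of rank $\rho$. The head becomes $p(a',3a'-1)$, where $a'=n+h_0>1$. This atom is in $F$.

Consider a body atom $p(a,b)$. If it has no large variable, it is unchanged. Otherwise we show that its new second argument is at least three times the new first one. This is immediate if only the second argument has a large variable. So assume that both have, with ranks $\rho<\rho'$.

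- If $(\rho,\rho')\neq(0,1)$, then $h_{\rho'}\ge4h_\rho\ge3(a+h_\rho)$.
- If $(\rho,\rho')=(0,1)$, we need $b+n-1\ge3a$. This holds when $b\ge3a$. It also holds when $b=2a$, as then $a<n$.

So all body atoms remain in $\mathit{Snf}$, which contradicts (B). Hence $U$ is unfounded, and $P$ violates (A⁺). ∎

### Proof of Proposition 10

Let $P$ satisfy (B). Let $i$ exceed the number of non-variable subterms of any clause of $P$. Let $U$ consist of the atoms of $S_{mid}$ whose list has length $2i-1$. We show that $U$ is unfounded.

Let $C\theta$ cover $mid(e,l)\in U$. There are $i$ suffixes of $l$ that include the middle position. Choose one of them, $t$, that is not $t'\theta$ for any non-variable subterm $t'$ of $C$. Let $c$ be a constant not occurring in $C\theta$. Obtain $t^*$ from $t$ by putting $c$ in place of the $i$-th element from the end.

Let $\varphi$ replace each occurrence of $t$ in a ground term by $t^*$. (Such occurrences are never nested.) By the choice of $t$ and induction on terms, applying $\varphi$ to all the arguments in $C\theta$ gives the same result as applying it to the values of the variables. So the result is a ground instance of $C$.

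On a list, $\varphi$ acts elementwise, with one exception: if $t$ is a suffix of the list, then the $i$-th element from the end becomes $c$. Here we use the fact that $\varphi$ fixes the proper subterms of $t$.

Hence the new head has first argument $e$ and middle element $c$, and so it is in $F$. An atom of $S_{mid}\setminus U$ remains in $S_{mid}$, because its middle element is not the $i$-th from the end. An atom $B\notin S_{mid}$ remains outside $S_{mid}$. Indeed, replacing $c$ by $e$ in $\varphi(B)$ restores $B$, and this replacement preserves membership in $S_{mid}$.

By (B), some body literal becomes forbidden. It can only be a positive atom from $U$. ∎

### Proof of Lemma 12

The predicate $H(x,t)$, "$x$ enters $W_e$ within $t$ steps", is primitive recursive and monotone in $t$. So it is computed by a loop program (Meyer and Ritchie 1967), obtainable from $e$.

A loop program translates into a counter program built by sequencing from increments and from loops
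$$\textbf{while } c>0 \textbf{ do } (c:=c-1;\ S),$$
where $S$ does not change $c$. (Each loop gets a private counter. Clearing and copying a counter are also expressible by such loops.) By induction on its structure, such a program terminates from any control point and any counter values.

The machine repeats the following round.

1. Increment $t$, and clear all other counters.
2. Add the parameter $n$ to $x$, and copy $t$ to $t'$.
3. Compute $H(x,t')$ without using the counter $t$.
4. Halt if the result is "true".

From any configuration, the machine halts or reaches the start of a round. Each full round increases $t$ by 1 and tests $H(n,t)$. So if $n\in W_e$, the machine halts from every configuration with parameter $n$. If $n\notin W_e$, a run beginning at the start of a round is infinite. ∎

### Proof of Lemma 14

Let all $n\ge k$ be mortal. The program contains the clauses
$$le(0,0).\qquad le(0,s(Y))\gets le(0,Y).\qquad le(s(X),s(Y))\gets le(X,Y).$$
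They satisfy (A) and (B) for $le$, and they terminate on ground atoms. A ground $le$-atom succeeds iff it is in $\mathit{Snf}$.

The other clauses implement the following schemes. Here $\mathbf u,\mathbf v$ range over $\mathbb N^{R+1}$, $c$ ranges over $\mathbb N^r$, and $v_0$ is the initial entry of $\mathbf v$.

- **Sweep.** $p_q\langle\mathbf u+\mathbf 1,\mathbf v,c\rangle\gets p_q\langle\mathbf u,\mathbf v+\mathbf 1,c+a_q\rangle$.
- **Step.** $p_q\langle\mathbf 0,\mathbf v,c\rangle\gets p_{q'}\langle\mathbf v,\mathbf 0,c+\delta\rangle$, if $v_0\ge k$ and $M$ specifies $(q',\delta)$ for $q$ and the zero pattern of $c$.
- **Halt.** $p_q\langle\mathbf 0,\mathbf v,c\rangle$, if $M$ halts for $q$ and the zero pattern of $c$.
- **Small.** $p_q\langle u\mathbf 1,v\mathbf 1,c\rangle$, for the finitely many $u,v$ with $u+v<k$.

*The schemes as clauses.* Fix a scheme, a state, and the zero pattern or the numbers $u,v$ where they occur. Let $x_1,\ldots,x_d$ be the arguments of the head, and let $x_0=0$. The scheme applies exactly when each gap $x_j-x_{j-1}$ is at least, or is equal to, a given constant $b_j$. We express this by the guard $le(x_{j-1}+b_j,x_j)$, and in the case of equality also by $le(x_j,x_{j-1}+b_j)$. The guards are placed first in the body.

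Each argument of the body atom is some $x_j$ plus an integer constant. We write $x_j$ as $X_j+k_j$, where $k_j\geq 0$ is the greatest amount subtracted from it. No instance of the scheme is lost, since the body arguments of such instances are non-negative.

We obtain finitely many positive clauses in which every variable occurs in the head. Their ground instances with all guards in $\mathit{Snf}$ are exactly the instances of the schemes.

*Condition (A).* The atom of a point $(q,u,v,c)$ is covered by Sweep if $u>0$. If $u=0$ and $v\ge k$, it is covered by Step or Halt. Otherwise it is covered by Small.

*Condition (B).* Take a ground instance with its head in $F$. Its guards are numeral atoms. So either a guard is forbidden, or we have an instance of a scheme.

- The heads of Small are in $\mathit{Snf}$, hence not in $F$.
- An atom of $F$ with first block $\mathbf 0$ is the type 2 atom of a point $(q,0,v,c)$. The target $\gamma=(q,v,c)$ of this point has a successor. So no head of Halt is in $F$.
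- For Step, the head is such an atom, and the body atom is $p_{q'}\langle v\mathbf 1+\hat\lambda(\gamma^+),\mathbf 0,c+\delta\rangle$. The point $(q',v,0,c+\delta)$ has target $\gamma^+$, and the body atom is its type 1 atom.
- For Sweep, the head comes from a point $(q,u,v,c)$ with $u\ge1$. The point $(q,u-1,v+1,c+a_q)$ has the same target. The body atom is the atom of the same type for this point.

In the last two cases the body atom is in $F$, so (B) holds.

*Termination.* For a ground query, all selected atoms are ground and the guards terminate. So an infinite derivation would yield an infinite chain of instances of Sweep and Step. Sweep decreases the first gap, so the chain contains infinitely many Steps.

After the first Step the second block is $\mathbf 0$, and each Sweep adds $\mathbf 1$ to it. Hence the second Step produces the atom of a point $(q,n,0,c)$ with $n\ge k$. From then on, each Sweep preserves the target and each Step replaces it by its successor. This gives an infinite run with parameter $n$, contradicting the mortality of $n$. ∎

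### Proof of Lemma 15

Let $P$ satisfy (B). Let $K$ be its depth bound, and let each of its clauses have at most $\sigma$ variables. Put $N=(\sigma+1)(K+1)+2$, and choose a number $n\ge2N$ that is not mortal.

Let $U$ consist of the atoms of those points whose target has parameter $n$ and starts an infinite run. The set $U$ is non-empty, as each configuration $(q,n,c)$ is the target of the point $(q,0,n,c)$. By Lemma 4, it suffices to show that $U$ is unfounded.

Let $A\in U$ be the atom of a point $(q,u,v,c)$ with target $\gamma$. Let $C\theta$ be an instance covering $A$.

*Stretching the instance.* Call a number *occupied* if it lies in $[0,K]$, or in $[Z\theta,Z\theta+K]$ for a variable $Z$ of $C$. All arguments in $C\theta$ are occupied, and at most $N-2$ numbers are occupied. So each gap of $A$ of length at least $N$ has an unoccupied number strictly inside it.

If $u\ge N$, choose the first block of $A$ and let $\gamma^*=\gamma$. Otherwise $v\ge N$; choose the second block and let $\gamma^*=\gamma^+$. In both cases $\gamma^*$ has parameter $n$ and starts an infinite run.

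For $j=1,\ldots,R$, pick an unoccupied number $z_j$ strictly inside gap $j$ of the chosen block. Define
$$f(x)=x+\sum_{j:\ z_j<x}\lambda_j(\gamma^*).$$
The map $f$ is strictly increasing, and is the identity on $[0,K]$. Moreover $f(Z\theta+k)=f(Z\theta)+k$ for each variable $Z$ of $C$ and each $k\le K$. Hence applying $f$ to all the arguments in $C\theta$ gives a ground instance of $C$.

Its head $f(A)$ is the type 1 or the type 2 atom of the point $(q,u,v,c)$, so $f(A)\in F$. By (B), a required body literal has become forbidden. Let $B$ be its atom. As $f$ is strictly increasing, $B$ is not an $le$-atom.

*The effect on $B$.* Each gap of $B$ grows by the sum of $\lambda_j(\gamma^*)$ over those $j$ for which $z_j$ lies in this gap. Distinct gaps correspond to disjoint sets of indices. For a block of $B$, let $G_0,\ldots,G_R\subseteq\{1,\ldots,R\}$ be the index sets of its gaps.

Define the *defect* of a block $(b_0,\ldots,b_R)$ as $(b_1-b_0,\ldots,b_R-b_0)$. An atom of a point has zero defect in both blocks. An atom of type 1 or 2 has a label as the defect of one of its blocks. Under $f$, entry $j$ of the defect of a block changes by
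$$\Delta_j=\sum_{i\in G_j}\lambda_i(\gamma^*)-\sum_{i\in G_0}\lambda_i(\gamma^*)\ \equiv\ \sum_{i\in G_j}3^{i-1}-\sum_{i\in G_0}3^{i-1}\pmod{3^R}.$$
The sums $\sum_{i=1}^R\varepsilon_i3^{i-1}$ with $\varepsilon_i\in\{-1,0,1\}$ are pairwise distinct modulo $3^R$. So the residue of $\Delta_j$ determines both $G_j$ and $G_0$.

*Case 1: the literal is negative.* Then $B\in F$ and $f(B)\in \mathit{Snf}$. In the block of $B$ whose defect is a label, we have $\Delta_j\equiv-3^{j-1}$ for every $j$. Hence $G_0=\{j\}$ for every $j=1,\ldots,R$. This is impossible, as $R\ge2$.

*Case 2: the literal is positive.* Then $B\in \mathit{Snf}$, and $f(B)$ is the type 1 or type 2 atom of some point $\pi$. Let $\lambda(\gamma')$ be its non-zero defect. In the corresponding block,
$$\Delta_j=\lambda_j(\gamma')\equiv3^{j-1}\qquad\text{for every } j.$$
Hence $G_0=\emptyset$ and $G_j=\{j\}$ for every $j$. It follows that $\lambda(\gamma')=\lambda(\gamma^*)$, and so $\gamma'=\gamma^*$.

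All of $z_1,\ldots,z_R$ lie in this block, so no other gap of $B$ changes. Thus $B$ is obtained from $f(B)$ by subtracting $\hat\lambda(\gamma')$ from this block. In other words, $B$ is the atom of $\pi$.

The target of $\pi$ is $\gamma^*$ (for type 1), or has $\gamma^*$ as its successor (for type 2). In both cases it has parameter $n$ and starts an infinite run. So $B\in U$, and $U$ is unfounded. ∎
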